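# On the Number of Answers That a Constrained Refinement Must Withhold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy answers to a histogram query are often refined so that they satisfy $m$ linear constraints computed from the true data. Ying, Wu and Wang observed that the refined answers can be less private than the responses. The full refined table even reveals the constraint values, so some cells must be withheld if the rest is to be differentially private. We determine what withholding $t$ cells achieves under pure differential privacy, when every cell, withheld or not, must have root mean squared error at most $\alpha\ge1$. In the worst case over the constraints and the number of cells, the best privacy level of any mechanism is
$$\epsilon_\alpha+(1+o(1))\,\frac{m^{3/2}}{t\alpha}\qquad(m\to\infty,\ t/m\to\infty),$$
where $\epsilon_\alpha$ is the level of the geometric mechanism with the same error. We also show that deterministic linear refinement of Laplace responses can be exponentially worse. For the table of $m$ binary attributes with known attribute counts, reaching a privacy level $C/\alpha$, for fixed $C>\sqrt2$, takes $2^{\Omega(m)}$ withheld cells with such a refinement, whereas $\Theta(m^{3/2})$ are necessary and sufficient in general.

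**Keywords:** differential privacy, linear constraint, refinement, cell suppression, lower bound.

## 1 Introduction

Differential privacy [2] limits how much the distribution of an output can change when one record is added or deleted. For a histogram query it is achieved by adding independent noise to each count. The noisy counts are then often adjusted to satisfy constraints known to hold on the true counts [3]. This adjustment costs no privacy as long as the constraints do not depend on the data.

Ying, Wu and Wang [1] considered constraints whose values do depend on the data, such as an exact total. They introduced $\rho$-differential privacy on refinement, which compares the distributions of a *subset* of the refined answers on two neighboring databases. For linear refinements they found that $\rho$ equals the level $\epsilon$ of the responses when the constraint values agree on the two databases. They also gave an example with two cells and a known total in which a single refined cell has $\rho=2\epsilon$.

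This leaves a question. If the constraint values differ, how many refined answers must be left out of the subset for $\rho$ to come close to $\epsilon$? We answer it for $m$ linear constraints on a histogram, with accuracy required in all cells.

- For any constraints, a randomized refinement that withholds $t\gg m^{3/2}$ suitably chosen cells has $\rho=(1+o(1))\epsilon$. No variance grows by more than a factor $1+o(1)$, however large the table is (Theorem 1).
- In the worst case no mechanism, whether nonlinear, biased or built on other noise, has a better trade-off than this construction with geometric noise. The bounds on the excess privacy loss agree in the leading constant as $m\to\infty$ and $t/m\to\infty$, for error $\alpha\ge1$ (Theorem 2 and Corollary 1).
- The linear refinements of [1], including least squares, must withhold exponentially many cells of a table of binary attributes to come within a constant factor of the optimal privacy level (Theorem 3).

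## 2 Differential Privacy Revisited

A database is represented by its histogram $\mu\in\mathbb Z_{\ge0}^n$. The databases $\mu$ and $\mu+e_i$ are neighbors.

**Definition 1** [2]. A mechanism $\mathcal K$ is *$\epsilon$-differentially private* if $\Pr[\mathcal K(\mu)\in E]\le e^\epsilon\Pr[\mathcal K(\mu')\in E]$ for all neighbors $\mu,\mu'$ and all events $E$.

The privacy levels of independent mechanisms add, and data-independent post-processing preserves them. We use three standard mechanisms. Throughout, $\|\cdot\|$ is the Euclidean or operator norm.

1. Independent $Lap(\sigma)$ noise with $\sigma=1/\epsilon$ is $\epsilon$-differentially private for the histogram and has variance $2\sigma^2$ [2].
2. Independent geometric noise, with probabilities proportional to $e^{-\epsilon|k|}$ on $\mathbb Z$, is also $\epsilon$-differentially private [4]. Its variance is
$$\phi(\epsilon)=\frac{2e^\epsilon}{(e^\epsilon-1)^2}=2\sum_{k\ge1}ke^{-k\epsilon},$$
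a convex, strictly decreasing function. We define $\epsilon_\alpha$ by $\phi(\epsilon_\alpha)=\alpha^2$. Thus $\epsilon_\alpha=2\operatorname{arsinh}(1/(\sqrt2\alpha))\le\sqrt2/\alpha$.
3. Noise on $\mathbb R^m$ with density proportional to $e^{-\eta\|w\|}$ is $\eta$-differentially private for queries of Euclidean sensitivity at most one [5]. Its norm has a Gamma distribution, and its covariance is $(m+1)\eta^{-2}I$.

## 3 $\rho$-Differential Privacy Outside a Withheld Set

This section defines the quantity we study and illustrates it with a single constraint.

### 3.1 Definition

The background knowledge is $B^\top\mu=c$, where $B\in\mathbb R^{n\times m}$ is public and has rank $m$. The vector $c$ is computed from the database. We write $b_i\in\mathbb R^m$ for the $i$-th *row* of $B$, and $B_T$ for the submatrix with rows in $T$.

**Definition 2.** A *constrained release* is a randomized map $\mu\mapsto\widehat X\in\mathbb R^n$ with $B^\top\widehat X=B^\top\mu$ almost surely. It has *error at most $\alpha$* if $\mathbf E(\widehat X_i-\mu_i)^2\le\alpha^2$ for all $i$ and $\mu$. It is a *refinement* of the response $X$ if it is computed from $X$, $c$ and possibly fresh randomness. As in [1], a refinement is *linear* if $\widehat X=AX+Dc+h$ for fixed $A,D,h$.

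**Definition 3.** Let $T$ be a set of cells fixed independently of the data, and let $S$ be its complement. A release is *$\rho$-differentially private outside $T$* if $\mu\mapsto\widehat X_S$ is $\rho$-differentially private.

The definition in [1] compares two distributions only on outputs that are possible under both. We compare them on all events, as in Definition 1, and our lower bounds concern this notion. For linear refinements of Laplace responses the two ranges are parallel affine subspaces, so the notions agree whenever the ranges meet.

The error bound covers the withheld cells too. Otherwise $m$ withheld cells could absorb any discrepancy, and the constraints would impose nothing.

**Definition 4.** Let $\rho(B,t,\alpha)$ be the infimum of those $\rho$ for which some constrained release with error at most $\alpha$ is $\rho$-differentially private outside some set of at most $t$ cells. Let $\rho^*(m,t,\alpha)$ be the supremum of $\rho(B,t,\alpha)$ over all $n$ and all $B\in\mathbb R^{n\times m}$ of rank $m$.

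### 3.2 An Illustrating Example

*Example 1.* Suppose that $c=\sum_i\mu_i$ is known and $X=\mu+Z$, with independent $Lap(1/\epsilon)$ noise. Let $|T|=t$ with $1\le t\le n/3$. The Appendix shows that every constrained linear refinement with error at most $\alpha$ has
$$\rho\ge\frac{2\epsilon}{1+(t+1)(1+\alpha\epsilon)/\sqrt n}.\tag{1}$$
For $\alpha=O(1/\epsilon)$, the factor $2$ found in [1] therefore persists as long as $t=o(\sqrt n)$.

One extra random number removes it. Draw $W\sim Lap(\sqrt t/\epsilon)$ and put $\widehat X_j=X_j+W/t$ for $j\in T$. Then shift all other responses equally to restore the total. The vector $\widehat X_S$ is a function of $X_S$ and of
$$c-\sum_{j\in T}\widehat X_j=\sum_{i\in S}\mu_i-W-\sum_{j\in T}Z_j .$$
Hence $\rho\le(1+t^{-1/2})\epsilon$, and a direct calculation bounds every variance by $(1+1/t)\,2/\epsilon^2$. Neither bound depends on $n$. □

## 4 Withheld Cells and Refinement Analysis

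We first extend Example 1 to arbitrary constraints. We then prove the matching lower bound, and finally return to linear refinements.

### 4.1 Refinement with a Withheld Set

The withheld cells must be able to absorb noise in every constraint direction, with no cell taking more than its share. We select them using the following case of a theorem of Kyng, Luh and Song [6, Theorem 1.4].

**Fact 1.** Let $u_i\in\mathbb R^m$ be unit vectors and let $\theta_i\in[0,1]$. There are $z_i\in\{0,1\}$, with $z_i=\theta_i$ whenever $\theta_i\in\{0,1\}$, such that
$$\Big\|\sum_i(z_i-\theta_i)u_iu_i^\top\Big\|\le4\Big\|\sum_i\theta_i(1-\theta_i)u_iu_i^\top\Big\|^{1/2}.$$

**Lemma 1.** *Let $t>64m$ and $\gamma=m/(t-8\sqrt{mt})$. For every $B$ there are a set $T$ with $|T|\le t$ and vectors $r_i,f_j\in\mathbb R^m$ $(i\notin T,\ j\in T)$ such that $\|r_i\|\le1$, $\|f_j\|\le\gamma$ and*
$$b_i=\sum_{j\in T}\langle f_j,r_i\rangle\, b_j\qquad(i\notin T).\tag{2}$$

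*Proof.* If $n\le t$, withhold every cell. Suppose $n>t$. By compactness, the matrices $B$ for which the conclusion holds form a closed set. We may therefore assume that any $m$ rows are linearly independent.

Define $L$ by $L+4\sqrt L=t/m$. Then $L-4\sqrt L\ge1/\gamma>0$ and $n-m+1>Lm$. For positive definite $R$ put
$$\Psi(R)=\sum_i\ln_+(b_i^\top Rb_i)-L\ln\det R,\qquad \ln_+=\max(\ln,0).$$
There is $c_0>0$ such that, for each unit vector $w$, at most $m-1$ rows satisfy $\langle b_i,w\rangle^2<c_0$. If $\lambda_1$ and $\lambda_m$ are the largest and smallest eigenvalues of $R$, it follows that
$$\Psi(R)\ge(n-m+1)\ln_+(c_0\lambda_1)-Lm\ln\lambda_1+L\ln(\lambda_1/\lambda_m).$$
So the sublevel sets of $\Psi$ are compact, and $\Psi$ has a minimizer $R$.

Put $r_i=R^{1/2}b_i$ and $u_i=r_i/\|r_i\|$ for all $i$. For symmetric $E$, the right derivative of $\Psi(R^{1/2}(I+sE)R^{1/2})$ at $s=0$ is nonnegative:
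$$\sum_{\|r_i\|>1}u_i^\top Eu_i+\sum_{\|r_i\|=1}\max(u_i^\top Eu_i,0)\ \ge\ L\operatorname{tr}E.$$
The left side is the support function of the compact convex set of matrices $\sum_i\theta_iu_iu_i^\top$, where $\theta_i=1$ if $\|r_i\|>1$, $\theta_i\in[0,1]$ if $\|r_i\|=1$, and $\theta_i=0$ otherwise. Hence $LI=\sum_i\theta_iu_iu_i^\top$ for some such weights.

Fact 1 gives a set $T=\{i:z_i=1\}$ for which $M=\sum_{j\in T}u_ju_j^\top$ satisfies $\|M-LI\|\le4\sqrt L$. Moreover $\|r_j\|\ge1$ on $T$ and $\|r_i\|\le1$ off $T$. Thus $|T|=\operatorname{tr}M\le t$ and $\|M^{-1}\|\le\gamma$.

The vectors $f_j=M^{-1}u_j/\|r_j\|$ have norm at most $\gamma$ and satisfy $\sum_{j\in T}\langle f_j,r_i\rangle r_j=r_i$. Multiplying by $R^{-1/2}$ gives (2). □

**Theorem 1.** *Let $t>64m$, let $T$ and $\gamma$ be as in Lemma 1, and let $\eta>0$. Let $X=\mu+Z$, where the $Z_i$ are independent and centered, with finite variances and laws not depending on $\mu$. Suppose that $X_S$ is $\epsilon$-differentially private. Then $X$ has an unbiased, constrained, randomized refinement that is $(\epsilon+\eta)$-differentially private outside $T$ and satisfies*
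$$\mathbf V(\widehat X_i)\le\mathbf V(Z_i)\quad(i\in S),\qquad \mathbf V(\widehat X_j)\le\mathbf V(Z_j)+\frac{(m+1)\gamma^2}{\eta^2}\quad(j\in T).$$

*Proof.* Draw an independent $W\in\mathbb R^m$ with density proportional to $e^{-\eta\|w\|}$. Put $X'_S=X_S$, and $X'_j=X_j+\langle f_j,W\rangle$ for $j\in T$. Let $\Sigma$ be the covariance of $X'$, which does not depend on $\mu$. Using the pseudoinverse, define the generalized least squares refinement
$$\widehat X=X'+\Sigma B(B^\top\Sigma B)^+(c-B^\top X').$$
The vector $c-B^\top X'$ is centered, so it lies almost surely in the range of its covariance $B^\top\Sigma B$. Hence $\widehat X$ is unbiased and constrained. Its covariance is $\Sigma-\Sigma B(B^\top\Sigma B)^+B^\top\Sigma\preceq\Sigma$, which gives the variance bounds.

Since $\|r_i\|\le1$, the vector $Y=\sum_{i\in S}\mu_ir_i-W$ is $\eta$-differentially private. By (2),
$$c-B^\top X'=\sum_{j\in T}\big(\langle f_j,Y\rangle-Z_j\big)b_j-\sum_{i\in S}X_ib_i.$$
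Thus $\widehat X_S$ is a fixed function of the independent outputs $X_S$, $Y$ and $Z_T$. Their privacy levels are $\epsilon$, $\eta$ and $0$. □

For $Lap(1/\epsilon)$ responses, put $\xi=\gamma\sqrt{m+1}$ and choose $\eta=\epsilon\sqrt\xi$. Then
$$\rho\le(1+\sqrt\xi)\,\epsilon,\qquad\mathbf V(\widehat X_i)\le(2+\xi)/\epsilon^2\quad\text{for all }i.\tag{3}$$
Here $\xi\to0$ whenever $t/m^{3/2}\to\infty$.

### 4.2 A General Lower Bound

Theorem 1 pays once for the cells and once for the constraints. Bounding the two costs separately would show only that $\rho$ exceeds the larger one. We show that they add.

The first lemma bounds the cost of a cell. It has to allow different rates in the two directions.

**Lemma 2.** *Let $p$ be a positive probability mass function on $\mathbb Z$ with $e^{-b}\le p(k+1)/p(k)\le e^a$ for all $k$, where $a,b>0$. Then its variance is at least $\phi((a+b)/2)$.*

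*Proof.* Assume that the variance is finite. Let $G_s$ have probabilities $(1-e^{-s})e^{-sk}$ for $k\ge0$, and let $g_s$ be its mean. Its variance is $g_s(1+g_s)=\phi(s)/2$. After an integer translation, the mean $\nu$ of $p$ satisfies $|\nu-(g_b-g_a)|\le1/2$.

Let $p_0$ be the law of $G_b-G_a$ with independent terms. It is proportional to $e^{-bk}$ for $k\ge0$ and to $e^{ak}$ for $k\le0$. The ratio $p/p_0$ is nondecreasing as one moves away from $0$ in either direction. So $p$ is a mixture of $p_0$ and its conditional laws on the tails $[k,\infty)$ and $(-\infty,-k]$, $k\ge1$. These are the laws of $k+G_b$ and $-k-G_a$.

Each component has second moment about $\nu$ at least $(\phi(a)+\phi(b))/2$. For $p_0$, this number is its variance. For a right tail,
$$\mathbf E(k+G_b-\nu)^2\ge\phi(b)/2+(g_a+1/2)^2\ge(\phi(a)+\phi(b))/2,$$
and left tails are symmetric. Convexity of $\phi$ completes the proof. □

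The second lemma bounds the cost of the constraints. It uses the Prékopa–Leindler inequality (see [7]): if $0<s<1$ and nonnegative integrable functions satisfy $f((1-s)z+sv)\ge F_0(z)^{1-s}F_1(v)^s$ for all $z,v$, then $\int f\ge(\int F_0)^{1-s}(\int F_1)^s$. For positive definite $G$ we write $q_G(z)=z^\top G^{-1}z$.

**Lemma 3.** *Let $U$ have a bounded density $f$ on $\mathbb R^m$ and finite second moments. Let $K$ be a Borel set of volume $0<|K|<\infty$, and let $\kappa$ be a bounded Borel function on $K$ with average $\bar\kappa$. Suppose that $f(z+v)\ge e^{-\kappa(v)}f(z)$ for all $z\in\mathbb R^m$ and $v\in K$. Then $\bar\kappa>0$ and, for every positive definite $G$,*
$$\mathbf E\,q_G(U-\mathbf EU)\ge\frac{m^2|K|^{2/m}}{2\pi e\,\operatorname{tr}G\;(e^{\bar\kappa/m}-1)^2}.$$

*Proof.* Let $H$ be the differential entropy of $U$, which is finite. Apply the Prékopa–Leindler inequality to $f$ and
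$$F_0(z)=f((1-s)z)^{1/(1-s)},\qquad F_1(v)=e^{-\kappa(sv)/s}\,\mathbf 1_K(sv).$$
By Jensen's inequality, $\int F_0\ge(1-s)^{-m}e^{-sH/(1-s)}$ and $\int F_1\ge s^{-m}|K|e^{-\bar\kappa/s}$. With $x=|K|^{1/m}e^{-H/m}$, we obtain
$$\bar\kappa/m\ge s\ln(x/s)-(1-s)\ln(1-s).$$
The choice $s=x/(1+x)$ gives $e^{\bar\kappa/m}-1\ge x$.

The Gaussian maximum entropy bound, applied to $G^{-1/2}U$, gives
$$e^{2H/m}\le2\pi e\,(\det G)^{1/m}\,\mathbf E\,q_G(U-\mathbf EU)/m.$$
Combine the two bounds with $(\det G)^{1/m}\le\operatorname{tr}G/m$. □

We apply both lemmas to the posterior distribution of a random database.

**Lemma 4.** *Suppose that a constrained release has error at most $\alpha$ and is $\rho$-differentially private outside $T$, where $|T|\le t$. Let $S'\subseteq S$, let $G\succeq B_T^\top B_T$ be positive definite, and let $\beta>0$. There are a random vector $x\in\mathbb Z^{S'}$ and a random variable $O$ such that, with $y=\sum_{i\in S'}x_ib_i$:*

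1. *almost surely, the conditional mass function of $x$ given $O$ changes by a factor of at most $e^{\rho+\beta}$ under each shift $\pm e_i$;*
2. *$\mathbf E\,\mathbf V(x_i\mid O)\le\alpha^2+\beta$ for all $i\in S'$, and $\mathbf E\,q_G(y-\mathbf E[y\mid O])\le t\alpha^2+\beta$.*

*Proof.* Draw the $x_i$ independently with probabilities proportional to $e^{-\beta|k-k_0|}$. Put $\mu_i=\max(x_i,0)$ on $S'$ and $\mu_i=0$ elsewhere. Run the release on $\mu$ and let $O=\widehat X_S$. A shift of $x$ by $\pm e_i$ changes the prior by a factor of at most $e^\beta$ and the likelihood by a factor of at most $e^\rho$. There are countably many values of $x$, so Bayes' rule gives the first claim.

The constraints give $B_S^\top(\widehat X_S-\mu_S)=-B_T^\top(\widehat X_T-\mu_T)$. Since $G\succeq B_T^\top B_T$,
$$\mathbf E\,q_G(B_S^\top\widehat X_S-B_S^\top\mu_S)\le\mathbf E\|\widehat X_T-\mu_T\|^2\le t\alpha^2.$$
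As $k_0\to\infty$, we have $\mathbf E(x_i-\mu_i)^2\to0$. So for large $k_0$, the estimates $\widehat X_i$ of $x_i$ and $B_S^\top\widehat X_S$ of $y$ meet the bounds in the second claim. They are functions of $O$, and conditional means do at least as well. □

Let $\omega_m$ be the volume of the Euclidean unit ball and put $\tau_m=\omega_m^{1/m}\sqrt{m/(2\pi e)}$. By Stirling's formula, $\tau_m\to1$.

**Theorem 2.** *For all $m,t\ge1$ and $\alpha>0$,*
$$\rho^*(m,t,\alpha)\ge\epsilon_\alpha+m\ln\Big(1+\frac{\tau_m\sqrt m}{t\alpha}\Big).$$

*Proof.* Assume that $\rho^*$ is finite, and fix $\rho>\rho^*$ and $0<\delta<1$.

*Step 1: the constraints.* Let $\Lambda=\delta^2\mathbb Z^m$, and let $V$ be the set of points of $\Lambda$ in the unit ball. Put $K=V+[0,\delta^2)^m$ and
$$\psi(s)=\frac{m^2|K|^{2/m}}{2\pi e\,(t+m\delta)(e^{s/m}-1)^2}\qquad(s>0).$$
This function is convex and decreases from $\infty$ to $0$. Define $\eta_\delta$ and $\lambda>0$ by
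$$\psi(\eta_\delta)=t\alpha^2+m(m+1)\delta,\qquad\lambda=\phi'(\epsilon_\alpha)/\psi'(\eta_\delta).$$

For each $N$, let $B$ consist of $N+t$ blocks, each containing every $v\in V$ once as a row. Since $\rho>\rho^*$, some constrained release with error at most $\alpha$ is $\rho$-differentially private outside a set $T$ with $|T|\le t$. Let $S'$ be a union of $N$ blocks that avoid $T$.

Put $G=B_T^\top B_T+\delta I$, so that $\operatorname{tr}G\le t+m\delta$. Only finitely many matrices $G$ can occur. We restrict to an infinite sequence of values of $N$ on which $G$ is constant.

*Step 2: making one block independent of the constraint values.* Apply Lemma 4 with $\beta=1/N$, and split $x$ into blocks $x^1,\dots,x^N\in\mathbb Z^V$. Entropy is at most cross-entropy, so
$$H(y\mid O)\le t\alpha^2+1+\sup_z\ln\sum_{y'\in\Lambda}e^{-q_G(y'-z)}=:C.$$
The constant $C$ is finite and does not depend on $N$. By the chain rule for mutual information, there is an index $k$ such that $O'=(O,x^1,\dots,x^{k-1})$ satisfies $I(x^k;y\mid O')\le C/N$.

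Adding one to coordinate $v$ of block $k$ leaves the earlier blocks unchanged and shifts $(x^k,y)$ by $(e_v,v)$. Hence, almost surely, the conditional law of $(x^k,y)$ given $O'$ changes by a factor of at most $e^{\rho+1/N}$ under each shift $\pm(e_v,v)$.

For a law $P$ of a pair $(u,y)\in\mathbb Z^V\times\Lambda$, let $I(P)$ be the mutual information of $u$ and $y$, and put
$$J(P)=\frac1{|V|}\sum_{v\in V}\mathbf V(u_v)+\lambda\,\mathbf E\,q_G(y-\mathbf Ey).$$
Further conditioning does not increase the expected errors in Lemma 4. So some value of $O'$ gives a conditional law $P_N$ that has the shift property above and satisfies
$$J(P_N)+\sqrt N\,I(P_N)\le\alpha^2+\lambda t\alpha^2+\frac{1+\lambda}N+\frac C{\sqrt N}.$$

Translate each $P_N$ by a lattice vector so that the means stay bounded. The laws are then tight. Along a subsequence their means converge, and the laws converge in total variation to a law $P$.

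Since $I(P_N)\to0$, Pinsker's inequality shows that $u$ and $y$ are independent under $P$. Fatou's lemma gives
$$J(P)\le\alpha^2+\lambda t\alpha^2.\tag{4}$$
Let $p_v$ and $p$ be the laws of $u_v$ and $y$ under $P$. The shift property passes to the limit and gives, for all $v\in V$, $j\in\mathbb Z$ and $y\in\Lambda$,
$$e^{-\rho}p_v(j)\,p(y)\le p_v(j+1)\,p(y+v)\le e^\rho p_v(j)\,p(y).\tag{5}$$

*Step 3: splitting the budget.* Summing (5) over $y$ shows that $p_v$ is positive and that
$$a_v^+=\sup_j\ln\frac{p_v(j+1)}{p_v(j)},\qquad a_v^-=\sup_j\ln\frac{p_v(j)}{p_v(j+1)}$$
are at most $\rho$. They are positive because $p_v$ is summable. Let $\bar a$ be the average of $(a_v^++a_v^-)/2$ over $V$. By Lemma 2 and convexity,
$$\frac1{|V|}\sum_v\mathbf V(u_v)\ge\phi(\bar a).\tag{6}$$

The left inequality in (5) gives $p(y+v)\ge e^{-\rho+a_v^-}p(y)$. The right inequality, applied to $-v$, gives $p(y+v)\ge e^{-\rho+a_{-v}^+}p(y)$. Taking their geometric mean,
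$$p(y+v)\ge e^{-\kappa_v}p(y),\qquad\kappa_v=\rho-(a_v^-+a_{-v}^+)/2.$$
Since $V=-V$, the average of $\kappa_v$ is $\rho-\bar a$.

Let $\zeta$ be independent of $y$, with density proportional to $e^{-\|z\|/\delta}$. Then $\mathbf E\,q_G(\zeta)\le m(m+1)\delta$, because $G\succeq\delta I$. The density $f$ of $y+\zeta$ satisfies
$$f(z+v+w)\ge e^{-\kappa_v-\delta\sqrt m}f(z)\qquad\big(v\in V,\ w\in[0,\delta^2)^m\big).$$
Lemma 3 applies with $\bar\kappa=\rho-\bar a+\delta\sqrt m$ and yields
$$\mathbf E\,q_G(y-\mathbf Ey)+m(m+1)\delta\ge\psi(\bar\kappa).\tag{7}$$

*Step 4: adding the costs.* Inequalities (4), (6) and (7) give
$$\phi(\bar a)+\lambda\psi(\bar\kappa)\le\phi(\epsilon_\alpha)+\lambda\psi(\eta_\delta).$$
By convexity and the choice of $\lambda$, the left side is at least
$$\phi(\epsilon_\alpha)+\lambda\psi(\eta_\delta)+\phi'(\epsilon_\alpha)\,(\bar a+\bar\kappa-\epsilon_\alpha-\eta_\delta).$$
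Since $\phi'<0$, we conclude that $\rho+\delta\sqrt m=\bar a+\bar\kappa\ge\epsilon_\alpha+\eta_\delta$.

As $\delta\to0$, we have $|K|\to\omega_m$, and so $e^{\eta_\delta/m}-1\to\tau_m\sqrt m/(t\alpha)$. Letting $\rho$ decrease to $\rho^*$ finishes the proof. □

**Corollary 1.** *For $t>64m$ and $\alpha>0$,*
$$m\ln\Big(1+\frac{\tau_m\sqrt m}{t\alpha}\Big)\le\rho^*(m,t,\alpha)-\epsilon_\alpha\le\frac{m\sqrt{m+1}}{\alpha\,(t-8\sqrt{mt})}.$$
*As $m\to\infty$ and $t/m\to\infty$, both bounds are $(1+o(1))\,m^{3/2}/(t\alpha)$, uniformly in $\alpha\ge1$.*

*Proof.* The lower bound is Theorem 2. For the upper bound, apply Theorem 1 with geometric noise of level $\epsilon_\alpha$ on $S$, with $Z_T=0$, and with $\eta=\gamma\sqrt{m+1}/\alpha$. □

### 4.3 The Limit of Linear Refinement

A linear refinement has no randomness other than the response. The next lemma shows that, in a large table, each withheld cell can then contribute little more than its own noise.

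**Lemma 5.** *Let $X=\mu+Z$ with independent $Lap(\sigma)$ noise. Suppose that a constrained linear refinement of $X$ has error at most $\alpha$ and is $\rho$-differentially private outside $T$. Let $\ell$ satisfy $\|Bd\|_\infty\le\ell\|Bd\|$ for all $d\in\mathbb R^m$. Then $\alpha^2\ge2\sigma^2(1-\ell^2)$. Moreover, if $g\in\mathbb R^n$ vanishes on $T$ and $w=g-B\theta$ for some $\theta\in\mathbb R^m$, then*
$$\|g\|_\infty\le\rho\,\big(\sigma\|w\|_\infty+\ell(\sigma+\alpha)\|w\|_1\big).\tag{8}$$

*Proof.* The bias $(A+DB^\top-I)\mu+h$ is bounded over all $\mu$. Hence $A=I-DB^\top$ and $\widehat X=\mu+AZ+h$. The constraints then force $B^\top A=0$.

Write $A^\top e_j=e_j-Bd_j$, where $d_j$ is row $j$ of $D$. The variance of $\widehat X_j$ is $2\sigma^2\|e_j-Bd_j\|^2\le\alpha^2$. The first claim follows from
$$\|e_j-Bd_j\|^2\ge1-2\ell\|Bd_j\|+\|Bd_j\|^2\ge1-\ell^2.$$
The variance bound also gives $\|Bd_j\|_\infty\le\ell(1+\alpha/\sigma)$. Since $A^\top g=A^\top w=w-\sum_jw_jBd_j$, we get
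$$\sigma\|A^\top g\|_\infty\le\sigma\|w\|_\infty+\ell(\sigma+\alpha)\|w\|_1.$$

The statistic $g^\top\widehat X$ depends only on $\widehat X_S$. Whenever $|s|\sigma\|A^\top g\|_\infty<1$, the expectation $\mathbf E\exp(sg^\top\widehat X)$ is finite. Replacing $\mu$ by $\mu+e_i$ multiplies it by $e^{sg_i}$, so privacy requires $sg_i\le\rho$. Hence $\|g\|_\infty\le\rho\sigma\|A^\top g\|_\infty$, which proves (8). □

Now consider records with $m$ binary attributes. There are $n=2^m$ cells, and the rows of $B$ are the vectors of $\{0,1\}^m$. Thus $c_k$ is the number of records with attribute $k$.

**Theorem 3.** *For this table, let $1\le t\le\frac12\sqrt{2^m/(m+1)}$. Suppose that a constrained release has error at most $\alpha$ and is $\rho$-differentially private outside a set $T$ of at most $t$ cells.*

*(a) If $t\ge m$ and $\alpha\ge1$, then $\rho\alpha\ge m^{3/2}/(16t)$.*

*(b) If the release is a linear refinement of responses with independent $Lap(\sigma)$ noise, for any $\sigma>0$, then $\rho\alpha\ge\frac1{12}\sqrt{m/\ln(4t)}$.*

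*Proof.* We first show that every $v\in\{0,1\}^m$ is a sum or a difference of two rows outside $T$. If $v$ has at least $m/2$ ones, write $v=v'+(v-v')$ with $v'\le v$. Otherwise write $v=(v+v')-v'$ with $v'\le\mathbf 1-v$. In either case there are at least $2^{m/2}>2t$ choices of $v'\in\{0,1\}^m$, and each withheld row excludes at most two of them.

(a) Apply Lemma 4 with $S'=S$ and $G=B_T^\top B_T+I$, so that $\operatorname{tr}G\le2mt$. By the previous paragraph, the conditional law $p$ of $y\in\mathbb Z^m$ given $O$ satisfies $p(y+v)\ge e^{-2(\rho+\beta)}p(y)$ for all $v\in\{0,1\}^m$.

The density $f(z)=p(\lfloor z\rfloor)$ therefore meets the conditions of Lemma 3 with $K=[0,1)^m$ and $\kappa=2(\rho+\beta)$. Passing from $p$ to $f$ adds $\operatorname{tr}(G^{-1})/12\le m/12\le t\alpha^2/12$ to the quadratic error. Averaging over $O$ and letting $\beta\to0$, we get
$$\frac{13}{12}\,t\alpha^2\ge\frac m{4\pi e\,t\,(e^{2\rho/m}-1)^2}.$$
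Thus $e^{2\rho/m}-1\ge x$, where $x=\sqrt m/(7t\alpha)\le1/7$. The claim follows from $\ln(1+x)\ge7x/8$.

(b) The columns of $B$ lie in the span of $m+1$ orthogonal $\pm1$ vectors. By the Cauchy–Schwarz inequality we may take $\ell=\sqrt{(m+1)/2^m}$. Then $t\ell\le1/2$, and Lemma 5 gives $\sigma\le\alpha$.

By Hoeffding's inequality and a union bound, some $\theta\in\{-1,1\}^m$ satisfies $|\langle b_j,\theta\rangle|\le\sqrt{2m\ln(4t)}$ for all $j\in T$. Let $g$ equal $B\theta$ on $S$ and $0$ on $T$. Some $v\in\{0,1\}^m$ has $|\langle v,\theta\rangle|\ge m/2$, so the first paragraph gives $\|g\|_\infty\ge m/4$.

The vector $w=g-B\theta$ is supported on $T$, so $\|w\|_1\le t\|w\|_\infty$. By (8),
$$m/4\le2\rho\alpha\|w\|_\infty\le2\rho\alpha\sqrt{2m\ln(4t)}.$$
Since $\sqrt{128}<12$, this proves (b). □

Fix $C>\sqrt2$ and $\alpha\ge1$, and ask for $\rho\le C/\alpha$ on this table. By (3) and part (a), $\Theta(m^{3/2})$ withheld cells are necessary and sufficient, and a randomized refinement of Laplace responses attains this number. By part (b), a linear refinement needs at least
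$$\min\Big\{\tfrac14e^{m/(144C^2)},\ \tfrac12\sqrt{2^m/(m+1)}\Big\}=2^{\Omega(m)}.$$

## 5 Conclusion and Further Discussion

We have determined the worst-case privacy cost of $m$ exact linear constraints when $t$ cells are withheld, including the leading constant for large $m$ and $t/m$. Least squares has the smallest variance among linear unbiased refinements [1]. Theorem 3 shows that this whole class can nevertheless be exponentially far from optimal in the number of cells it must withhold.

Kifer and Machanavajjhala [8] showed that exact statistics can weaken the protection of differential privacy. Later work treats these statistics as public and changes the guarantee. It conditions on them [9], protects only the complementary subspace [10], or compares only databases that share their values [11–13]. Here the statistics stay confidential and the guarantee is ordinary differential privacy, so those results concern a different problem. Withholding cells of a table with exact totals is the classical method of cell suppression [14]. Our measure of privacy on a subset of refined cells comes from [1]. We know of no earlier bound on the trade-off in Definition 4.

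Several tools come from earlier work. The noise $W$ and the use of volume in privacy lower bounds are due to Hardt and Talwar [5], and Theorem 3(a) is an argument of their kind. Lemma 3 is an entropy version that keeps the constant and needs only an average bound on the shifts. Lemma 2 is an asymmetric counterpart of the optimality of geometric noise [4]. The conditioning in Step 2 of Theorem 2 is the pinning argument of Montanari [15] and of Raghavendra and Tan [16]. We use it to show that two privacy costs add exactly. Abowd et al. [17] proved a different trade-off between point queries and their sum, caused by requiring nonnegative microdata.

The potential in Lemma 1 is a truncated form of the one behind Tyler's estimator of scatter [18], and the rounding is from [6]. The closest selection results are volumetric spanners [19, 20], which bound the Euclidean norm of each coefficient vector in (2) by about $\sqrt{m/t}$. Used directly, they give $\gamma$ of order $\sqrt{m/t}$, whereas the sharp result needs $m/t$. The sign vector in Theorem 3(b) plays the role of the nearly orthogonal vectors in the lower bound for $\ell_1$ spanners in [20].

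Three points remain open. We do not determine $\rho^*$ when $t$ is close to $m$. Lemma 1 proves that a good withheld set exists, but we give no efficient algorithm for finding it. Finally, the sharp constant in Theorem 2 is obtained as the number of cells tends to infinity, with no rate. For the explicit table of Theorem 3 we obtain only the order of magnitude.

## A Appendix

### A.1 Example When Only the Total Is Known

We prove (1). In Example 1 the matrix $B$ is the all-ones column, so Lemma 5 applies with $\ell=1/\sqrt n$. Choose $i\in S$, and take $g=\mathbf 1_S+e_i$ and $\theta=1$. Then $w=e_i-\mathbf 1_T$, so $\|g\|_\infty=2$, $\|w\|_\infty=1$ and $\|w\|_1=t+1$. Inequality (8) becomes
$$2\le\rho\Big(\sigma+\frac{(t+1)(\sigma+\alpha)}{\sqrt n}\Big).$$
Substituting $\sigma=1/\epsilon$ gives (1). □
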